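# Nonadditivity of minimum output entropy via permutations without signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovitz and Wu showed that random permutations can replace Haar unitaries in counterexamples to additivity of the minimum output entropy. Their channel still uses phases and deletes the constant vector. We determine what permutations can do without either ingredient. An *injection channel* applies a permutation, drawn uniformly from a list, to a state supported on a fixed set of coordinates. Its Kraus operators are zero–one matrices up to a common scalar.

We prove that a single injection channel can violate additivity at all Rényi orders in a set $S\subseteq[0,\infty]$ if and only if the closure of $S$ avoids $\{2,3,4,\dots,\infty\}$. The violation can then be arbitrarily large. This includes the von Neumann entropy and answers a question of King, Nathanson and Ruskai on entrywise positive maps. For the converse, we show that an injection channel is additive with any given finite-dimensional channel on a neighborhood of $\{2,3,\dots,\infty\}$, which depends on the pair. Finally, near each integer $m\ge2$, the largest relative violation by injection channels has order exactly $|p-m|$. The examples are existential, and we give no bound on their size.

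## 1 Introduction

Entangling the inputs of two noisy channels can make their joint output purer than any product input does. To measure this effect, let

$$H_p(\rho)=\frac{\log\operatorname{Tr}\rho^p}{1-p},\qquad H_p^{\min}(\Phi)=\min_\omega H_p(\Phi(\omega)),$$

with the orders $p=0,1,\infty$ defined by limits. All channels in this paper are finite-dimensional. Product inputs give

$$H_p^{\min}(\Phi\otimes\Psi)\le H_p^{\min}(\Phi)+H_p^{\min}(\Psi),\tag{1}$$

and the pair is *additive at order $p$* if equality holds. Universal additivity at $p=1$ is equivalent to universal additivity of the Holevo information [1].

Strict inequality was found for large $p$ by Werner and Holevo [2], for all $p>1$ by Hayden and Winter [3], for small $p$ by Cubitt et al. [4], and for $p=1$ by Hastings [5]. There are now counterexamples at all orders [6, 7], explicit and low-dimensional counterexamples [8, 9], and unbounded violations [10, 11].

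A different question is how little structure a counterexample needs. Lovitz and Wu [12], and independently Zhen, Zhu, Chen and Wang [13], replaced Haar unitaries by permutations. Neither construction is free of signs. Both restrict the permutations to the orthogonal complement of the constant vector, and [12] also uses a Weyl–Bell basis and clock unitaries. We remove all of these ingredients.

For an injective map $f:[n]\to[N]$, let $P_fe_x=e_{f(x)}$. An **injection channel** is a channel of the form

$$\Phi(X)=\frac1s\sum_{i=1}^sP_{f_i}XP_{f_i}^*,\qquad f_1,\dots,f_s:[n]\to[N]\ \text{injective}.\tag{2}$$

Equivalently, $\Phi$ pads its input with zeros and applies one of $s$ permutations at random. Some padding is needed for $\Phi\otimes\Phi$ to be nonadditive, since for $n=N$ the constant vector has a pure output.

There is a known obstruction. A channel is *entrywise positive* if it maps matrix units to matrices with nonnegative entries, as (2) does. King, Nathanson and Ruskai [14] proved that such a channel is additive with every partner at each order in

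$$\mathbb I:=\{2,3,4,\dots\}\cup\{\infty\}.$$

They asked whether this extends to other orders, in particular to those between $1$ and $2$ [14, §2]. We know of no earlier entrywise positive counterexample at any order. Our main result is the following.

**Theorem 1.1 (Main result).** *For $S\subseteq[0,\infty]$, the following are equivalent.*

1. *The closure of $S$ in $[0,\infty]$ is disjoint from $\mathbb I$.*
2. *There are an injection channel $\Phi$ and a channel $\Psi$ for which (1) is strict at every $p\in S$.*
3. *For every $\Delta>0$ there is an injection channel $\Phi$ such that*
$$H_p^{\min}(\Phi\otimes\Phi)\le2H_p^{\min}(\Phi)-\Delta\qquad\text{for all }p\in S.$$

Taking $S=\{1\}$ gives unbounded von Neumann violations from zero–one matrices. Taking other singletons shows that the theorem of [14] fails at every order outside $\mathbb I$. On the other hand, the implication (2)⇒(1) shows that, for a fixed injection channel and a fixed partner, additivity always extends to nearby noninteger orders.

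We also determine the rate at which the violation disappears near an integer.

**Theorem 1.2 (Relative size of the violation).**

(a) *Let $1<p<\infty$ and $\theta=p-\lfloor p\rfloor$. All entrywise positive channels $\Phi_1,\dots,\Phi_r$ satisfy*

$$H_p^{\min}\Big(\bigotimes_i\Phi_i\Big)\ge\Big(1-\frac{\theta(1-\theta)}{p(p-1)}\Big)\sum_iH_p^{\min}(\Phi_i).$$

(b) *For each integer $m\ge2$ there is $c_m>0$ such that, whenever $0<|p-m|\le\frac12$, some injection channel satisfies $H_p^{\min}(\Phi)>0$ and*

$$H_p^{\min}(\Phi\otimes\Phi)\le\big(1-c_m|p-m|\big)\,2H_p^{\min}(\Phi).$$

### 1.1 Construction of the channel

We start with a counterexample made of signed permutation matrices. Its mechanism is known. Haagerup's inequality controls one copy, as in Collins [15] and Collins–Youn [16], while commuting free groups produce collisions on a Bell input, as in [7, 10, 11].

Signs can be stored in an extra qubit by replacing $+1$ with the identity and $-1$ with a bit flip. This is the familiar device behind 2-lifts [17] and stoquastic embeddings [18]. In the state $|-\rangle$ the qubit reproduces the signs. In the state $|+\rangle$ it erases them, and the channel acquires a pure output. An entrywise positive channel cannot simply test the qubit and add noise on the outcome $|+\rangle$.

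Instead, we let the same qubit control the signs of a fixed matrix $A$, whose associated state is appended to the output. We choose $A$ so that erasing its signs *increases* its entropy by a large amount. The entropy minimization then selects $|-\rangle$.

### 1.2 Overview of the methods

The matrix $A$ is a tensor product of incidence matrices of cycles, each with one sign changed. For a long cycle, the entropy change caused by that sign is comparable to

$$(-1)^{n+1}\,n^{-2p-1}\,\frac{\sin\pi p}{p(1-p)},$$

where $n$ is the length. The last factor vanishes on $[0,\infty)$ exactly at $2,3,4,\dots$. Cycles of very different lengths treat the intervals between these zeros simultaneously. The underlying phenomenon is the failure of the Hardy–Littlewood majorant property in Schatten classes, due to Peller and Simon (see [19]). The role of cycles in sign dependence of Schatten norms was studied by Neuwirth [20].

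For the obstruction, we add a remainder term to the inequality of [14]. We then show that violations at orders $p\to m$ would yield a second-order direction forbidden by this remainder. The argument is related to local additivity [21, 22]; see also [23]. Here the order varies, the limiting optimizer may be entangled, and the output may be singular. An entrywise estimate for the Taylor remainder of $\operatorname{Tr}\rho^p$ handles these degeneracies together.

### 1.3 Discussion and organization

- **The output geometry must change.** The numerical example in [12] has $k=195$ and $t=5/39$. Its one-copy outputs have norm at most $(\sqrt t+k^{-1/2})^2+10^{-3}<0.19$, while its Bell output has norm at least $t>0.19^2$. It is therefore nonadditive at $p=\infty$, and no choice of bases makes it entrywise positive.
- **Explicitness.** Every step is explicit except the choice of permutations in Lemma 2.3. We do not improve the known dimension bounds for general channels.
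- **Dependence on the partner.** We do not know whether the neighborhood of $\mathbb I$ in Theorem 4.1 can be chosen independently of $\Psi$.

Section 2 collects the results we cite. Section 3 constructs the channels. Section 4 proves the obstruction and completes both theorems.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

### 2.1 Rényi entropies and channels

For a fixed state, $H_p$ is continuous and nonincreasing in $p\in[0,\infty]$. It is additive on product states and at most the logarithm of the rank. It is also quasi-concave: the entropy of a mixture is at least the smallest entropy of its components. In particular, $H_p^{\min}$ is attained on pure inputs.

For $p>1$, put $\nu_p(\Phi)=\max_\omega\|\Phi(\omega)\|_p$. Additivity at order $p$ is equivalent to multiplicativity of $\nu_p$.

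**Theorem 2.1** ([14, Theorem 3]). *If $\Phi$ is an entrywise positive channel and $\Psi$ is any channel, then $\nu_m(\Phi\otimes\Psi)=\nu_m(\Phi)\nu_m(\Psi)$ for all integers $m\ge2$, and hence for $m=\infty$.*

We use one fact about real exponentiation.

**Theorem 2.2** (Wilkie [24]). *Every subset of $\mathbb R$ that is first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.*

### 2.2 Free groups and signed permutations

Let $\mathbb F$ be a free group of finite rank at least two, with regular representation $\lambda$. Call a unitary representation $\pi$ of $\mathbb F$ *$D$-good* if

$$\Big\|\sum_{|w|=j}a_w\otimes\pi(w)\Big\|\le4\Big(\sum_{|w|=j}\|a_w\|^2\Big)^{1/2}\qquad(j=1,2;\ a_w\in M_D).\tag{3}$$

The sums run over reduced words of length $j$.

**Lemma 2.3.** *For every $D$ there is a $D$-good representation by signed permutation matrices.*

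*Proof.* Haagerup's inequality [25, Lemma 1.4] states that $\|\sum_{|w|=j}z_w\lambda(w)\|\le(j+1)\|z\|_2$ for scalars $z_w$. The pointwise triangle inequality on $\ell_2(\mathbb F;\mathbb C^D)$ gives $\|\sum a_w\otimes\lambda(w)\|\le\|\sum\|a_w\|\lambda(w)\|$. Thus $\lambda$ satisfies (3) with constant $3$.

Assign to the generators the matrices $P_\sigma\otimes P_\sigma$, for independent uniform permutations $\sigma$ of $[n]$. Restrict them to the orthogonal complement of $\sum_xe_x\otimes e_x$ and $\sum_{x\ne y}e_x\otimes e_y$. By Bordenave and Collins [26, Theorem 5], these representations converge strongly: the norm of every matrix-valued $*$-polynomial converges in probability to its norm in $\lambda$. A finite net in the coefficients shows that (3) holds with probability tending to one.

The antisymmetric tensors form an invariant subspace of this complement. In the basis $e_x\wedge e_y$, $x<y$, the action on them is by signed permutations. ∎

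## 3 The zero–one channel and its signed model

### 3.1 A signed counterexample

**Proposition 3.1.** *For every $\Delta>0$ there is a uniform mixture $\Lambda$ of conjugations by signed permutation matrices such that*

$$H_p^{\min}(\Lambda\otimes\Lambda)\le2H_p^{\min}(\Lambda)-\Delta\qquad\text{for all }p\in[0,\infty].$$

*Proof.* Let $\mathbb F$ have rank $k/4$. Let $\Sigma\subset\mathbb F\times\mathbb F$ consist of the $k$ elements $(w,e)$ and $(e,w)$ with $|w|=1$. Given $D$, use Lemma 2.3 to choose a $D$-good $\pi'$ and a $(D\dim\pi')$-good $\pi''$. For coefficients in $M_D$, the representation $\pi_0=\pi'\otimes\pi''$ of $\mathbb F\times\mathbb F$ satisfies

$$\Big\|\sum_{g,h\in\Sigma}a_{gh}\otimes\pi_0(g^{-1}h)\Big\|^2\le(k+544)\sum_{g,h}\|a_{gh}\|^2,\qquad
\Big\|\sum_{g\in\Sigma}a_g\otimes\pi_0(g)\Big\|^2\le32\sum_g\|a_g\|^2.\tag{4}$$

For the first bound, split the sum into the diagonal, the two off-diagonal parts within a factor, and the two mixed parts. Their constants are $\sqrt k,4,4,16,16$, where each mixed part uses (3) twice. Cauchy–Schwarz combines them. The second sum has two parts, each with constant $4$.

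Repeat this choice $r$ times, each time taking $D$ to be the product of the preceding dimensions. The tensor product $\pi$ represents $(\mathbb F\times\mathbb F)^r$ by signed permutations. By induction it satisfies (4) for scalar coefficients indexed by $\Sigma^r$, with constants $(k+544)^r$ and $32^r$. Set

$$\Lambda(X)=k^{-r}\sum_{g\in\Sigma^r}\pi(g)X\pi(g)^*.$$

For a unit vector $x$, the output has the nonzero spectrum of the Gram matrix $\gamma=k^{-r}(\langle\pi(g)x,\pi(h)x\rangle)_{g,h}$. With $a=1+544/k$, duality gives

$$\operatorname{Tr}\gamma^2\le(a/k)^r,\qquad\|\gamma\|\le(32/k)^r.$$

Put $p_0=2.01$. Since $\operatorname{Tr}\gamma^{p_0}\le\|\gamma\|^{0.01}\operatorname{Tr}\gamma^2$, we obtain

$$H_p^{\min}(\Lambda)\ge
\begin{cases}r(\log k-\log a-0.01\log32),&p\le p_0,\\ r\log(k/32),&p\ge p_0.\end{cases}$$

On a maximally entangled input, $\pi(g)\otimes\pi(h)$ produces the normalized vectorization of $\pi(gh^{-1})$. The factors of $\mathbb F\times\mathbb F$ commute, so $|\Sigma\Sigma^{-1}|\le3k^2/4$. The two-copy output therefore has rank at most $(3k^2/4)^r$. The terms $g=h$ give it an eigenvalue at least $k^{-r}$, so for $p\ge p_0$ its entropy is at most $\frac{p_0}{p_0-1}r\log k$.

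The gap is thus at least

$$r\min\Big\{\log\tfrac43-2\log a-0.02\log32,\ \ \tfrac1{101}\log k-2\log32\Big\}.$$

This exceeds $r/5$ for a sufficiently large fixed $k$. Take $r\ge5\Delta$. ∎

### 3.2 The entropy of a signed cycle

A *sign pattern* is a matrix with entries in $\{0,\pm1\}$ and the same positive number of nonzero entries in every column. For a sign pattern $A$, let $A_{\rm abs}$ be its entrywise absolute value, and put

$$\rho_A=\frac{AA^*}{\operatorname{Tr}AA^*},\qquad\delta_A(p)=H_p(\rho_{A_{\rm abs}})-H_p(\rho_A).$$

Tensor products of sign patterns are sign patterns, and $\delta_{A\otimes B}=\delta_A+\delta_B$.

Let $A_n=I+C_n$, where $C_n$ is the cyclic shift on $n\ge3$ points with one entry negated. Define

$$\chi(p)=\frac{\sin\pi p}{p(1-p)},\qquad\chi(0)=\chi(1)=\pi.$$

Write $J_1=[0,2)$, and $J_j=(j,j+1)$ for $j\ge2$. On $J_j$ the function $\chi$ has sign $(-1)^{j+1}$.

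**Lemma 3.2 (One cycle).** *For every $P\ge2$ there is $C$ such that, for all $n\ge P+1$ and $0\le p\le P$,*

$$\delta_{A_n}(p)=(-1)^{n+1}\chi(p)\,n^{-2p-1}w_n(p)\qquad\text{with}\quad C^{-1}\le w_n(p)\le C.$$

*Proof.* By continuity we may assume $p\ne0,1$. The singular values of $(A_n)_{\rm abs}$ and $A_n$ are the numbers $|1+z|$ with $z^n=1$ and $z^n=-1$, respectively. The two matrices have the same Hilbert–Schmidt norm. Hence

$$\delta_{A_n}(p)=\frac{\log(T_+/T_-)}{1-p},\qquad T_\pm=\frac1n\sum_{z^n=\pm1}|1+z|^{2p}.$$

At least a third of the roots have nonnegative real part, so $T_\pm\in[1/3,4^P]$. Thus $\log(T_+/T_-)$ equals $T_+-T_-$ times a factor in $[4^{-P},3]$.

On the unit circle, $|1+z|^{2p}=\sum_{l\in\mathbb Z}c_lz^l$ converges absolutely, with the classical coefficients

$$c_l=\frac{\Gamma(2p+1)}{\Gamma(p+l+1)\Gamma(p-l+1)}.$$

For $l>p$, the reflection formula gives

$$c_l=(-1)^{l+1}\frac{\sin\pi p}{\pi}\,\Gamma(2p+1)\frac{\Gamma(l-p)}{\Gamma(l+p+1)}.$$

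Averaging over the roots yields $T_+-T_-=4\sum_{j\ge1,\ j\text{ odd}}c_{jn}$. Every index $jn$ in this sum has the parity of $n$. Uniformly for $0<p\le P$ and $l\ge P+1$,

$$\frac{\Gamma(l-p)}{\Gamma(l+p+1)}\asymp l^{-2p-1},\qquad\sum_{j\ge1,\ j\text{ odd}}j^{-2p-1}\asymp\frac1p.$$

Substitution proves the lemma. ∎

**Lemma 3.3 (Several intervals at once).** *Let $K\subset[0,\infty)\setminus\mathbb I$ be compact and let $h>0$. There is a sign pattern $A$ with $\delta_A\ge h$ on $K$.*

*Proof.* Choose an integer $M\ge1$ with $K\subset J_1\cup\dots\cup J_M$, and choose $\varepsilon>0$ at most the distance from $K$ to $\{2,3,\dots\}$. For a large integer $L$ and $1\le j\le M$, let $n_j\in\{L^{M+1-j},L^{M+1-j}+1\}$ have the parity of $j$. Put

$$a_j=L^{(M+1)^2-(j+1)^2},\qquad B=\bigotimes_{j=1}^MA_{n_j}^{\otimes a_j}.$$

By Lemma 3.2,

$$\delta_B(p)=\chi(p)\sum_{j=1}^M(-1)^{j+1}\widetilde w_j(p)L^{e_j(p)},$$

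where $\widetilde w_j\asymp1$ independently of $L$, and

$$e_j(p)=(M+1)^2-(j+1)^2-(2p+1)(M+1-j).$$

We have $e_{j+1}(p)-e_j(p)=2(p-j-1)$. For $p\in K\cap J_j$, the exponent $e_j(p)$ therefore exceeds every other exponent by at least $2\varepsilon$. When $L$ is large, the $j$th term determines the sign of the sum, uniformly on $K\cap J_j$. That sign is the sign of $\chi$.

Thus $\delta_B>0$ on $K$. By compactness, a tensor power of $B$ has the required property. ∎

### 3.3 Removing the signs

**Proposition 3.4.** *Let $\Lambda$ be a uniform mixture of conjugations by signed permutation matrices $W_1,\dots,W_s$, and let $A$ be a sign pattern. There is an injection channel $\Phi$ such that, at every order $p$ with $\delta_A(p)\ge\log s$,*

$$H_p^{\min}(\Phi)=H_p^{\min}(\Lambda)+H_p(\rho_A),\qquad
H_p^{\min}(\Phi\otimes\Phi)\le H_p^{\min}(\Lambda\otimes\Lambda)+2H_p(\rho_A).$$

*Proof.* Call a matrix a signed injection if it is obtained from some $P_f$ by changing signs. Suppose that $A$ has $b$ rows and $d$ nonzero entries per column. For each column $c$ of $A$, choose a signed injection $Q_c:\mathbb C^d\to\mathbb C^b$ that maps the all-ones vector to that column. Put $D=2sb$.

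For $R=W_i\otimes Q_c\otimes I_D$, write $R=R_+-R_-$ for its entrywise positive and negative parts, and define

$$\widehat R=R_+\otimes I_2+R_-\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}
=R_{\rm abs}\otimes|+\rangle\langle+|\;+\;R\otimes|-\rangle\langle-|.$$

This is the zero–one matrix of an injection. Let $\Theta$ be the uniform mixture of conjugations by $\widehat R$ over all pairs $(i,c)$.

Let $\mathcal T_n$ be the average of conjugations by all permutations of $[n]$, and let $U_n$ be the projection onto the constant vector. By Schur's lemma,

$$\mathcal T_n(Y)=\operatorname{Tr}(YU_n)\,U_n+\operatorname{Tr}\big(Y(I-U_n)\big)\frac{I-U_n}{n-1}.$$

Define

$$\Phi=\Theta\circ(\mathrm{id}\otimes\mathcal T_{dD}\otimes\mathcal T_2).$$

Injection channels are closed under compositions and tensor products, so $\Phi$ is an injection channel.

After the two averages, any input is a mixture of product states $\omega\otimes\alpha\otimes|\pm\rangle\langle\pm|$, where $\alpha$ is either $U_{dD}=U_d\otimes U_D$ or $(I-U_{dD})/(dD-1)$. By quasi-concavity, it suffices to bound the entropy of their images under $\Theta$.

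- If $\alpha=U_{dD}$ and the sign is $-$, the image is $\Lambda(\omega)\otimes\rho_A$ tensored with a pure state.
- If $\alpha=U_{dD}$ and the sign is $+$, the image has $\rho_{A_{\rm abs}}$ as a tensor factor. Its entropy is at least $H_p(\rho_A)+\log s$.
- Otherwise $\alpha\le\frac2D\,(I_d/d)\otimes I_D$. Since $\Theta$ acts trivially on $\mathbb C^D$, the image has norm at most $2/D$. Its entropy is at least $\log(sb)\ge\log s+H_p(\rho_A)$.

As $H_p^{\min}(\Lambda)\le\log s$, all three entropies are at least $H_p^{\min}(\Lambda)+H_p(\rho_A)$.

Finally, the state $U_{dD}\otimes|-\rangle\langle-|$ is fixed by the averages. Appending it to each factor of an optimal input for $\Lambda$ or $\Lambda\otimes\Lambda$ gives both upper bounds. ∎

**Proof of (1)⇒(3) in Theorem 1.1.** The closure $K$ of $S$ is a compact subset of $[0,\infty)\setminus\mathbb I$. Take $\Lambda$ from Proposition 3.1, with $s$ terms. Take $A$ from Lemma 3.3 with $h=\log s$, and apply Proposition 3.4. ∎

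## 4 Additivity near the integers

**Theorem 4.1.** *Let $\Phi$ be an injection channel and let $\Psi$ be any channel. The pair is additive at every order in some open neighborhood of $\mathbb I$ in $[0,\infty]$.*

A channel and its complement have the same nonzero output spectrum on pure inputs, and complementation commutes with tensor products. We may therefore work with the complementary channels $\mathcal A=\Phi^c$ and $\mathcal B=\Psi^c$. For (2),

$$\mathcal A(e_xe_y^*)_{ij}=s^{-1}\mathbf 1_{\{f_i(x)=f_j(y)\}}.$$

These entries are nonnegative. By injectivity, they equal $\delta_{xy}/s$ when $i=j$.

### 4.1 A remainder term at integer orders

The next lemma refines the proof of Theorem 2.1 by evaluating the diagonal terms exactly.

**Lemma 4.2.** *Let $m\ge2$ be an integer, $a=\nu_m(\mathcal A)$ and $b=\nu_m(\mathcal B)$. If the unit vector $\xi$ has second marginal $\omega_2$, then*

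$$a^mb^m-\operatorname{Tr}\big[(\mathcal A\otimes\mathcal B)(\xi\xi^*)\big]^m\ge s^{1-m}\big(b^m-\operatorname{Tr}\mathcal B(\omega_2)^m\big).$$

*Proof.* Write $\xi=\sum_xe_x\otimes\xi_x$, $r_x=\|\xi_x\|$ and $B_{xy}=\mathcal B(\xi_x\xi_y^*)$. The block matrix $(B_{xy})$ is positive, so

$$\|B_{xy}\|_m\le\|B_{xx}\|_m^{1/2}\|B_{yy}\|_m^{1/2}\le b\,r_xr_y.$$

With $i_{m+1}=i_1$, the two-copy trace is

$$\sum_{i_1,\dots,i_m}\ \sum_{x_1,y_1,\dots,x_m,y_m}\ \prod_{l=1}^m\mathcal A(e_{x_l}e_{y_l}^*)_{i_li_{l+1}}\ \operatorname{Tr}(B_{x_1y_1}\cdots B_{x_my_m}).$$

The terms with $i_1=\dots=i_m$ sum to $s^{1-m}\operatorname{Tr}\mathcal B(\omega_2)^m$. By Hölder's inequality, each other term has modulus at most $b^m$ times the corresponding term of $\operatorname{Tr}\mathcal A(rr^*)^m$. Those corresponding terms sum to $\operatorname{Tr}\mathcal A(rr^*)^m-s^{1-m}\le a^m-s^{1-m}$. ∎

### 4.2 An entrywise estimate for the Taylor remainder

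For $1<p<\infty$, a matrix $\sigma\ge0$ and a Hermitian matrix $X$, put

$$B_p(\sigma;X)=\operatorname{Tr}|\sigma+X|^p-\operatorname{Tr}\sigma^p-p\operatorname{Tr}(\sigma^{p-1}X).$$

This function is nonnegative and convex in $X$. Let $(\lambda_i,e_i)$ and $(y_k,v_k)$ be orthonormal eigensystems of $\sigma$ and $\sigma+X$. Then

$$B_p(\sigma;X)=\sum_{k,i}|\langle v_k,e_i\rangle|^2\,b_p(y_k,\lambda_i),\qquad b_p(y,\lambda)=|y|^p-\lambda^p-p\lambda^{p-1}(y-\lambda).\tag{5}$$

For an arbitrary matrix $X$, written in the basis $(e_i)$, define

$$N_\sigma(X)=\sum_{i,j}\varphi_{\max(\lambda_i,\lambda_j)}(|X_{ij}|),\qquad\varphi_\lambda(t)=(\lambda+t)^{p-2}t^2,$$

with $\varphi_\lambda(0)=0$. For $0\le c\le1\le C$,

$$\varphi_\lambda(ct)\le c^{\min(p,2)}\varphi_\lambda(t),\qquad\varphi_\lambda(Ct)\le C^{\max(p,2)}\varphi_\lambda(t).\tag{6}$$

In particular, $N_\sigma(X+Y)\lesssim N_\sigma(X)+N_\sigma(Y)$. For bounded $\lambda$ and $t$,

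$$t^{\max(p,2)}\lesssim\varphi_\lambda(t)\lesssim t^{\min(p,2)}.\tag{7}$$

**Lemma 4.3.** *Fix the matrix size, and let $p$ range over a compact subset of $(1,\infty)$. Then $B_p(\sigma;X)\asymp N_\sigma(X)$, uniformly in $p$, in $\sigma\ge0$ and in Hermitian $X$.*

*Proof.* First let $p\ge2$, with the convention $0^0=1$. Put $T=\sum_i\lambda_i^{p-2}\|Xe_i\|^2$, so that $N_\sigma(X)\asymp T+\|X\|^p$. Taylor's formula gives $b_p(y,\lambda)\asymp(|y|+\lambda)^{p-2}(y-\lambda)^2$. Since $\langle v_k,Xe_i\rangle=(y_k-\lambda_i)\langle v_k,e_i\rangle$, equation (5) yields

$$B_p(\sigma;X)\asymp T+\sum_k|y_k|^{p-2}\|Xv_k\|^2.$$

Moreover, $b_p(y,\lambda)\gtrsim|y-\lambda|^p$, so $B_p(\sigma;X)\gtrsim\sum_{k,i}|\langle v_k,Xe_i\rangle|^p\gtrsim\|X\|^p$. This proves the lower bound.

For the upper bound, a term with $|y_k|\le4\|X\|$ is $O(\|X\|^p)$. For any other $k$, let $\Pi$ be the spectral projection of $\sigma$ for $[|y_k|/2,\infty)$. From $(y_k-\sigma)v_k=Xv_k$ we get $\|(I-\Pi)v_k\|\le2\|Xv_k\|/|y_k|$. Hence

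$$\|Xv_k\|\le\|X\Pi\|+\tfrac12\|Xv_k\|,$$

and therefore $|y_k|^{p-2}\|Xv_k\|^2\le4|y_k|^{p-2}\|X\Pi\|^2\le2^pT$.

Now let $p<2$, and put $q=p/(p-1)>2$. Legendre duality for Schatten norms gives

$$\tfrac1pB_p(\sigma;X)=\sup_{Z=Z^*}\Big\{\operatorname{Tr}XZ-\tfrac1qB_q(\sigma^{p-1};Z)\Big\}.$$

Insert the two bounds already proved for $B_q$. Each resulting supremum separates over matrix entries. It remains to check that, for fixed $C>0$,

$$\sup_{z\ge0}\big\{tz-C(\lambda^{p-1}+z)^{q-2}z^2\big\}\asymp\varphi_\lambda(t).$$

Let $z_0$ solve $C(\lambda^{p-1}+z_0)^{q-2}z_0=t$. The supremum lies between $tz_0/4$ and $tz_0$. Considering $t\le\lambda$ and $t\ge\lambda$ separately shows that $z_0\asymp(\lambda+t)^{p-2}t$. ∎

### 4.3 A neighborhood of each integer

**Proposition 4.4.** *For each integer $m\ge2$, we have $\nu_p(\mathcal A\otimes\mathcal B)=\nu_p(\mathcal A)\nu_p(\mathcal B)$ for all $p$ sufficiently close to $m$.*

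*Proof.* Suppose that equality fails along a sequence $p\to m$. We suppress the sequence index and pass to subsequences so that all bounded objects below converge. A superscript $\circ$ denotes a limit. Implicit constants are independent of the index. We may assume that $p\ge7/4$, and that either $p\ge2$ throughout or $p<2$ throughout.

Put $\mathcal A_1=\mathcal A/\nu_p(\mathcal A)$ and $\mathcal A_2=\mathcal B/\nu_p(\mathcal B)$. There are unit vectors $\xi$ with

$$\rho=(\mathcal A_1\otimes\mathcal A_2)(\xi\xi^*),\qquad\operatorname{Tr}\rho^p>1.$$

**Step 1: the best product approximation.** Choose $\sigma_1,\sigma_2\ge0$ with $\operatorname{Tr}\sigma_l^p=1$ to maximize

$$g=\operatorname{Tr}(\rho\,\sigma^{p-1}),\qquad\sigma=\sigma_1\otimes\sigma_2.$$

Let $G_l=\mathcal A_l^*(\sigma_l^{p-1})$. Hölder's inequality gives $0\le G_l\le I$. Put

$$E=1-g=\langle\xi,(I-G_1\otimes G_2)\xi\rangle\ge0.$$

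We claim that $E\to0$. Let $\omega_1^\circ,\omega_2^\circ$ be the marginals of $\xi^\circ$. Since $\operatorname{Tr}(\rho^\circ)^m\ge1$, Lemma 4.2 gives $\|\mathcal A_2^\circ(\omega_2^\circ)\|_m=1$. By strict convexity of $\|\cdot\|_m$, all unit vectors in the support of $\omega_2^\circ$ have the same output. Polarization then gives

$$\rho^\circ=\mathcal A_1^\circ(\omega_1^\circ)\otimes\mathcal A_2^\circ(\omega_2^\circ).$$

Both factors have $m$-norm one. Normalizing them in $p$-norm and using them as competitors for $\sigma_1,\sigma_2$ shows that $g\to1$.

Optimality in each factor and the equality case of Hölder's inequality give

$$\operatorname{Tr}_2\big[\rho(I\otimes\sigma_2^{p-1})\big]=g\sigma_1,\qquad\operatorname{Tr}_1\big[\rho(\sigma_1^{p-1}\otimes I)\big]=g\sigma_2.$$

Define $\mathcal X_l(Y)=\mathcal A_l(Y)-\operatorname{Tr}(G_lY)\sigma_l$. The preceding identities imply

$$\zeta:=\rho-g\sigma=(\mathcal X_1\otimes\mathcal X_2)(\xi\xi^*).$$

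As $\operatorname{Tr}(\sigma^{p-1}\zeta)=0$, we have $\operatorname{Tr}\rho^p=g^p\big(1+B_p(\sigma;\zeta/g)\big)$. Consequently,

$$B_p(\sigma;\zeta/g)>g^{-p}-1\ge pE.\tag{8}$$

**Step 2: one-copy estimates.** On the $l$th input space, write $d(v)=\langle v,(I-G_l)v\rangle$. For a unit vector $v$, the bound $\operatorname{Tr}\mathcal A_l(vv^*)^p\le1$ gives

$$B_p\big(\sigma_l;\mathcal A_l(vv^*)-\sigma_l\big)\le p\,d(v).$$

Now $\mathcal X_l(vv^*)=\mathcal A_l(vv^*)-\sigma_l+d(v)\sigma_l$. Lemma 4.3 and (7) yield $N_{\sigma_l}(\mathcal X_l(vv^*))\lesssim d(v)$. By (6), this extends to $\|v\|\le2$. Polarization gives

$$N_{\sigma_l}\big(\mathcal X_l(uv^*)\big)\lesssim d(u)+d(v)\qquad(\|u\|,\|v\|\le1).\tag{9}$$

From now on, $u,v$ range over an orthonormal eigenbasis of $G_1$, and $u',v'$ over one of $G_2$. Write $\xi=\sum\xi_{uu'}\,u\otimes u'$. Then

$$\sum_{u,u'}|\xi_{uu'}|^2\big(d(u)+d(u')\big)\le2E,\tag{10}$$

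$$\zeta=\sum_{u,u',v,v'}\xi_{uu'}\overline{\xi_{vv'}}\;\mathcal X_1(uv^*)\otimes\mathcal X_2(u'v'^*).\tag{11}$$

If $E=0$, then (9) and (10) force $\zeta=0$, contrary to (8). Thus $E>0$.

Use eigenbases of $\sigma_1$ and $\sigma_2$, with eigenvalues $\lambda_i,\mu_{i'}\le1$. By a *term* we mean the entry at a position $(ii',jj')$ of one summand in (11). Its modulus is $\alpha\beta t$, where

$$\alpha=|\xi_{uu'}|,\quad\beta=|\xi_{vv'}|,\quad t=xy,\quad x=|\mathcal X_1(uv^*)_{ij}|,\quad y=|\mathcal X_2(u'v'^*)_{i'j'}|.$$

Put

$$\ell=\max(\lambda_i\mu_{i'},\lambda_j\mu_{j'}),\qquad e=d(u)+d(u'),\qquad f=d(v)+d(v').$$

By (10), $\alpha^2e+\beta^2f\le4E$.

The $(j,j)$ entry in (9) gives $\mathcal A_1(vv^*)_{jj}\lesssim\lambda_j+d(v)^{1/p}$, because $\varphi_\lambda(z)\asymp z^p$ for $z\ge\lambda$. Cauchy–Schwarz in a Kraus representation gives

$$|\mathcal A_1(uv^*)_{ij}|^2\le\mathcal A_1(uu^*)_{ii}\,\mathcal A_1(vv^*)_{jj}.$$

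The entry subtracted in $\mathcal X_1$ has modulus at most $\lambda_j$. Hence $x^2\lesssim\lambda_j+d(v)^{1/p}$. The same argument applies to $y$, and also with rows and columns exchanged. Multiplying the bounds gives

$$t^2\lesssim\ell+\min(e,f)^{1/p}.\tag{12}$$

**Step 3: negligible terms.** Call a term *negligible* if $\varphi_\ell(\alpha\beta t)=o(E)$. We claim that every term with $t\to0$ is negligible.

Suppose that $p\ge2$. By symmetry, assume $y\to0$. Applying (9) to $\alpha u$ and $\beta v$ gives

$$\varphi_\ell(\alpha\beta xy)\lesssim y^2\varphi_{\max(\lambda_i,\lambda_j)}(\alpha\beta x)\lesssim y^2\big(\alpha^2d(u)+\beta^2d(v)\big)=o(E).$$

Suppose that $p<2$. We may assume $t>0$ and, by symmetry, $f\le e$. By (7) and (9), both $x^2$ and $y^2$ are $O(e)$, so $t\lesssim e$. If $\ell\ge f^{1/p}$, then (12) gives $t^2\lesssim\ell$, and

$$\varphi_\ell(\alpha\beta t)\le\ell^{p-2}\alpha^2t^2\lesssim\alpha^2t^{2p-2}\lesssim E\,t^{2p-3}.$$

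If $\ell<f^{1/p}$, then (12) gives $t^{2p}\lesssim f$. Using $\beta\le1$,

$$\varphi_\ell(\alpha\beta t)\le(\alpha\beta t)^p\le(\alpha^2t)^{p/2}(\beta^2t^{2p})^{1-p/2}\,t^{p(p-3/2)}\lesssim E\,t^{p(p-3/2)}.$$

Both bounds are $o(E)$, since $p\ge7/4$. This proves the claim.

Call a basis vector *low* if its value of $d$ tends to zero, and *high* otherwise. Call a term *principal* if one of the pairs $(u,u')$, $(v,v')$ consists of two high vectors and the other consists of two low vectors.

Every nonprincipal term is negligible. Indeed, if $u,v$ are both low or $u',v'$ are both low, then $t\to0$ by (9). In the remaining nonprincipal cases, each pair contains a high vector. Then $\alpha\beta\lesssim E$ by (10), and (7) applies.

Let $\xi_0$ be the low–low component of $\xi$, and let $\sqrt E\,\eta$ be its high–high component. By (10), $\xi_0\to\xi^\circ$ and $\eta$ is bounded. The definition of $E$ gives

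$$\langle\eta,(I-G_1\otimes G_2)\eta\rangle\le1.\tag{13}$$

For distinct eigenvectors $u,v$ of $G_l$, we have $\mathcal X_l(uv^*)=\mathcal A_l(uv^*)$. The principal terms therefore sum to

$$\sqrt E\,(\mathcal A_1\otimes\mathcal A_2)(\eta\xi_0^*+\xi_0\eta^*).$$

At a position where $\ell\to0$, each principal term has $t\to0$ by (12). Such a term is negligible and has modulus $o(\sqrt E)$. Moving these terms into the remainder, we obtain Hermitian matrices $L,Z$ with

$$\zeta/g=\sqrt E\,L+Z,\qquad N_\sigma(Z)=o(E).\tag{14}$$

Here $L$ vanishes at every position where $\ell\to0$, and

$$L^\circ=(\mathcal A_1^\circ\otimes\mathcal A_2^\circ)(\eta^\circ\xi^{\circ*}+\xi^\circ\eta^{\circ*}).$$

In particular, $\zeta\to0$ and $\rho^\circ=\sigma^\circ$.

**Step 4: the quadratic limit.** Let $Q$ be the coefficient of $z^2$ in the polynomial $\operatorname{Tr}(\sigma^\circ+zL^\circ)^m$. We claim that

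$$Q\ge m.\tag{15}$$

Because of the vanishing entries of $L$, the equation $\sigma^{1/2}h+h\sigma^{1/2}=L$ has a bounded Hermitian solution, obtained by entrywise division. Fix $\varepsilon\in(0,1)$ and put

$$\kappa=\frac{\sqrt E}{1-\varepsilon},\qquad R=\sigma^{1/2}+\kappa h.$$

Then $R^2-\sigma=\kappa L+\kappa^2h^2$, and

$$\zeta/g=(1-\varepsilon)(R^2-\sigma)+\varepsilon Z',\qquad Z'=\varepsilon^{-1}\big(Z-(1-\varepsilon)\kappa^2h^2\big).$$

By (6), (7) and (14), $N_\sigma(Z')=o(E)$. Convexity and Lemma 4.3 give

$$B_p(\sigma;\zeta/g)\le(1-\varepsilon)B_p(\sigma;R^2-\sigma)+o(E).$$

For $a\ge0$, the function $r\mapsto b_p(r^2,a^2)$ vanishes together with its derivative at $r=a$. Its second derivative is

$$2p(2p-1)|r|^{2p-2}-2pa^{2p-2},$$

which converges uniformly on bounded sets as $p\to m$. Hence $|b_p(r^2,a^2)-b_m(r^2,a^2)|\le o(1)(r-a)^2$ on such sets. Apply (5) with an eigenbasis of $R$, and use $\|R-\sigma^{1/2}\|_2^2=O(E)$. This gives

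$$B_p(\sigma;R^2-\sigma)=B_m(\sigma;R^2-\sigma)+o(E)=\kappa^2Q+o(E).$$

Together with (8), we get $m\le Q/(1-\varepsilon)$. Letting $\varepsilon\to0$ proves (15). In particular, $\eta^\circ\ne0$.

**Step 5: the contradiction.** We now work only with the limits and drop the superscript $\circ$. For small $z>0$, consider the unit vector

$$\xi_z=\frac{\xi+z\eta}{\sqrt{1+z^2\|\eta\|^2}}.$$

Its output is

$$\rho_z=\sigma+zL+z^2\big((\mathcal A_1\otimes\mathcal A_2)(\eta\eta^*)-\|\eta\|^2\sigma\big)+O(z^3).$$

We have $\operatorname{Tr}(\sigma^{m-1}L)=2\operatorname{Re}\langle\xi,(G_1\otimes G_2)\eta\rangle=0$. By (13) and (15),

$$\operatorname{Tr}\rho_z^m=1+z^2\big(Q-m\langle\eta,(I-G_1\otimes G_2)\eta\rangle\big)+O(z^3)\ge1-O(z^3).\tag{16}$$

The vectors $\xi$ and $\eta$ have orthogonal supports in the first tensor factor. The second marginal of $\xi_z$ is therefore

$$\omega_z=\frac{\omega_2+z^2\operatorname{Tr}_1\eta\eta^*}{1+z^2\|\eta\|^2}.$$

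The state $\omega_2$ is supported on the low vectors, so (9) gives $\mathcal A_2(\omega_2)=\sigma_2$. It follows that

$$\operatorname{Tr}\mathcal A_2(\omega_z)^m=1-mz^2\langle\eta,(I\otimes(I-G_2))\eta\rangle+O(z^4).$$

The inner product is positive, because $\eta\ne0$ is supported on high vectors. Lemma 4.2 now gives $1-\operatorname{Tr}\rho_z^m\ge cz^2$ for some $c>0$ and all small $z$. This contradicts (16). ∎

### 4.4 Large orders and the main theorem

**Proof of Theorem 4.1.** By Proposition 4.4, only a neighborhood of $\infty$ remains. Consider

$$V=\{p\in(1,\infty):\nu_p(\Phi\otimes\Psi)>\nu_p(\Phi)\nu_p(\Psi)\}.$$

State spaces are semialgebraic, and the ordered eigenvalues of an output are semialgebraic functions of the input. The function $(\lambda,p)\mapsto\lambda^p$ is definable using $\exp$. Thus $V$ is definable in the real exponential field.

By Theorem 2.2, $V$ is a finite union of points and intervals. By Theorem 2.1 it contains no integer, so it is bounded. The order $p=\infty$ is also covered by Theorem 2.1. ∎

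**Proof of Theorem 1.1.** Section 3 proves (1)⇒(3), and (3)⇒(2) is immediate. Under (2), Theorem 4.1 shows that $S$ misses an open neighborhood of $\mathbb I$. This gives (1). ∎

### 4.5 The relative size of the violation

**Proof of Theorem 1.2.** (a) Put $F_\Phi(p)=(p-1)H_p^{\min}(\Phi)$ for $p\ge1$, and let $l=\lfloor p\rfloor$. The function $F_\Phi$ is a minimum of the concave functions $p\mapsto-\log\operatorname{Tr}\rho^p$, so it is concave. Monotonicity of Rényi entropies and of Schatten norms gives

$$F_\Phi(l)\ge\frac{l-1}{p-1}F_\Phi(p),\qquad F_\Phi(l+1)\ge\frac{l+1}{p}F_\Phi(p).$$

At positive integers, $F$ is additive on entrywise positive channels, by Theorem 2.1 and $F_\Phi(1)=0$. Hence

$$F_{\otimes_i\Phi_i}(p)\ge\sum_i\big[(1-\theta)F_{\Phi_i}(l)+\theta F_{\Phi_i}(l+1)\big]
\ge\Big[\frac{(1-\theta)(l-1)}{p-1}+\frac{\theta(l+1)}p\Big]\sum_iF_{\Phi_i}(p).$$

The last bracket equals $1-\theta(1-\theta)/(p(p-1))$.

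(b) Fix $\Lambda$ from Proposition 3.1 with $\Delta=1$, and let $s$ be its number of terms. The function $\chi$ has a simple zero at $m$ and no other zero in $[m-\frac12,m+\frac12]$. By Lemma 3.2 with $P=m+1$, one of $n=m+2$ and $n=m+3$ satisfies $\delta_{A_n}(p)\ge c|p-m|$, where $c>0$ depends only on $m$.

Apply Proposition 3.4 to $A_n^{\otimes r}$, with $r=\lceil\log s/(c|p-m|)\rceil$. The resulting injection channel has additivity gap at least $1$, and

$$0<H_p^{\min}(\Phi)\le\log s+r\log(m+3)\le\frac{C_m}{|p-m|}.$$

The assertion follows with $c_m=1/(2C_m)$. ∎
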